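# A Dichotomy over Fixed Scenario Trees for Distributionally Robust Linear Optimization with Nested Distance and Uncertain Costs

Claude

*Autonomous unpublished manuscript*

We consider multistage linear optimization with bounded deterministic constraints and costs that are affine in the data, made robust over a $p$-nested distance ball around a scenario tree. Gao, Arora and Huang showed that cost uncertainty reduces to norm regularization when the tree is stagewise independent. We prove that, for finite $p$, no other tree admits this reduction for all linear programs. Fix a rational tree, a rational $p\ge1$ and an $\ell_q$-norm with $q$ rational or infinite, and let the linear program and the radius be the input. If the tree is not stagewise independent, then the problem is NP-hard, and, unconditionally, its first-stage value function has no semidefinite representation of polynomial size in general. Three stages and two scalar scenarios already suffice. Both bounds also hold for the penalized formulation with any fixed penalty and, when $p=1$, for every sufficiently small fixed radius. The NP-hardness is in the ordinary, not the strong, sense. For $p=\infty$ the dichotomy disappears: on every fixed tree, the problem is solvable in polynomial time outside a finite set of radii.

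*Key words*: Multistage stochastic programming, Nested distance, Stagewise independence, Computational complexity, Extension complexity

## 1. Introduction

A multistage linear program on a given scenario tree is an ordinary linear program, called the sample average approximation (SAA). Its solution prescribes no decisions for paths outside the tree. Distributionally robust optimization (DRO) supplies them by optimizing a policy against all processes near the tree. The nested distance of Pflug and Pichler (2012) is a natural measure of nearness, because it compares both the values of two processes and the information they reveal.

Gao et al. (2024) showed that this non-convex model can be surprisingly simple. Under a semicontinuity condition, the worst-case cost of a given policy satisfies a recursion on any tree. If the tree is *stagewise independent*, the optimal policy satisfies a recursion too. If, in addition, only costs are uncertain, the robust problem is the SAA with a norm regularizer. This paper determines how far the independence assumption in the last result can be relaxed.

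### 1.1. The Scope of the Regularized Reformulation

The regularized SAA can be written down for any tree. One might expect it to remain exact for Markov chains, for martingale differences, or for trees very close to a product distribution.

*Question 1*: *For which scenario trees does the robust problem with uncertain costs always coincide with the regularized SAA?*

The difficulty is that the decision maker sees the perturbed path and not the nominal one. Under independence, the nominal past says nothing about the nominal future. Under dependence, an adversary can hide useful information by moving two nodes to almost the same place. Moving them has a price, however, and it is not clear that hiding is worthwhile when the dependence is weak.

### 1.2. The Scope of Tractability

A failure of one reformulation leaves room for another. Cost uncertainty is the benign case of two-stage Wasserstein DRO, and the robust objective is convex in the policy. The prospects look best when the tree is fixed, so that the horizon, the number of scenarios and the dimension of the data are all constants.

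*Question 2*: *For which fixed trees does the robust problem with uncertain costs have a polynomial-time algorithm, or a compact conic reformulation?*

For finite $p$, both questions have the same answer: exactly the stagewise independent trees. The part about algorithms assumes $\mathrm P\ne\mathrm{NP}$.

### 1.3. Our Contributions

Our results concern the model of Section 2, which has affine cost uncertainty, unrestricted support and $\ell_q$-norms.

(I) For finite $p$, we prove that the problem is NP-hard on *every* fixed tree that is not stagewise independent (Corollary 1). On every such tree there are also instances with $O(n^2)$ variables and constraints whose first-stage value function requires semidefinite representations of size $2^{\Omega(n^{2/13})}$ (Corollary 2). The second bound uses no complexity assumption. Together they give the dichotomy in Theorem 1.

(II) These bounds hold when the radius is part of the input, and for every fixed penalty in the soft formulation. For $p=1$ they also hold for every fixed radius below an explicit threshold. Thus, for $p=1$, arbitrarily weak dependence and an arbitrarily small radius suffice to turn a linear program into an NP-hard problem.

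(III) We show that $p<\infty$ is essential. For $p=\infty$ and all but finitely many radii, we give an exact finite convex reformulation on any tree. It is solvable in polynomial time when the tree is fixed (Theorem 3).

### 1.4. Related Literature

The closest work is Gao et al. (2024). The positive half of our dichotomy is essentially their Theorem 3, Corollary 1 and Proposition 3. Our contribution is the converse, together with the result for $p=\infty$.

*On dependent nominal processes.* Nested-distance DRO goes back to Analui and Pflug (2014). Jiang (2024) develops duality for causal balls. Mirmominov and Wiesel (2024) prove a dynamic programming principle for dependent processes, using a modified distance and controls that also observe the nominal path. For problems with side information, Zhang et al. (2023) and Yang et al. (2022) construct optimal policies for one-dimensional decisions by extending an in-sample solution.

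*On computational hardness.* Hanasusanto and Kuhn (2018) and Xie (2020) prove NP-hardness for two-stage Wasserstein DRO. Their reductions use uncertain constraints or discrete supports, and the dimension of the uncertainty grows. Buchheim (2026) proves #P-hardness of two-stage stochastic programming with one continuous random variable. Li (2025) proves NP-hardness of optimizing Markov policies against two transition kernels. In our setting the nominal distribution is finite and fixed, policies are unrestricted, and both the SAA and the two-stage robust problem are easy. We know of no earlier classification of nominal distributions by the complexity of the robust problem.

*On the techniques.* Encoding a combinatorial problem in a single concave square follows Pardalos and Vavasis (1991) and Matsui (1996). Buchheim (2026) likewise hides a hard problem in a low-dimensional projection. Our adversary splits beliefs as in Aumann and Maschler (1995), and our policy is a resolvent of a monotone relation in the sense of Minty (1962). Making a causal plan bi-causal by a small perturbation is a known device (Bartl and Wiesel 2023, Jiang 2024, Gao et al. 2024). We randomize the perturbation so that discontinuous policies are covered. The semidefinite bound relies on Lee et al. (2015).

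Section 2 states the model. Section 3 presents the dichotomy, Section 4 treats $p=\infty$, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2. Multistage Robust Optimization with Uncertain Costs

### 2.1. The Model

Fix a horizon $T$ and exponents $p,q\in[1,\infty]$, each rational or infinite. The first stage is deterministic. For $t\ge2$, the data $\xi_t$ range over $\mathbb R^{d_t}$, with $\ell_q$-norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We write $\xi_{[t]}$ for the history up to stage $t$.

A *scenario tree* $\widehat{\mathbb P}$ is a finitely supported distribution of a process $\widehat\xi$, with rational atoms and probabilities. Let $\widehat\Xi_t$ be the support of $\widehat\xi_t$. A *node* at stage $t$ is a possible value of $\widehat\xi_{[t]}$. Two distinct nodes at stage $t$ are *siblings* if they agree up to stage $t-1$. The tree is *stagewise independent* if $\widehat\xi_2,\dots,\widehat\xi_T$ are independent.

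An *instance* consists of rational data defining the feasible sets
$$\mathcal X_1=\{x_1:A_1x_1\le b_1\},\qquad \mathcal X_t(x_{t-1})=\{x_t:A_tx_t+B_tx_{t-1}\le b_t\},$$
and the cost
$$Z^x(\xi)=c_1^\top x_1+\sum_{t=2}^T(c_t+C_t^\top\xi_t)^\top x_t(\xi_{[t]}).$$
A *policy* $x$ is a sequence of Borel maps $x_t(\xi_{[t]})$ that is feasible on every path. The affine form of the cost is the one used by Hanasusanto and Kuhn (2018) and Xie (2020). It lets the linear program grow while the tree stays fixed. Section 4.1 of Gao et al. (2024) is the case $c_t=0$, $C_t=I$ for $t\ge2$.

All instances are required to satisfy the following condition.

**Assumption 1 (Bounded decisions and relatively complete recourse).** *The constraints include explicit bounds on all variables. The set $\mathcal X_1$ is non-empty, and so is $\mathcal X_t(x_{t-1})$ after every feasible sequence of decisions.*

### 2.2. Nested Distance

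A coupling $\gamma$ of $\widehat\xi\sim\widehat{\mathbb P}$ and $\xi\sim\mathbb P$ is a *causal plan* if, for every $t$, $\xi_{[t]}$ and $\widehat\xi_{[T]}$ are conditionally independent given $\widehat\xi_{[t]}$. It is *bi-causal* if this also holds with the processes exchanged. Put
$$|\gamma|_p=\Big(\mathbb E_\gamma\sum_{t=2}^T\|\xi_t-\widehat\xi_t\|^p\Big)^{1/p},\qquad |\gamma|_\infty=\gamma\text{-ess sup}\ \max_t\|\xi_t-\widehat\xi_t\|.$$
The nested distance $\mathsf D_p(\widehat{\mathbb P},\mathbb P)$ is the infimum of $|\gamma|_p$ over bi-causal plans. For a rational radius $\vartheta>0$, the robust problem is
$$\inf_x\ \sup_{\mathbb P:\ \mathsf D_p(\widehat{\mathbb P},\mathbb P)\le\vartheta}\mathbb E_{\mathbb P}[Z^x].\tag{P}$$
For $p<\infty$ and a rational penalty $\lambda>0$, its soft version is
$$\inf_x\ \sup_{\mathbb P:\ \mathsf D_p(\widehat{\mathbb P},\mathbb P)<\infty}\big\{\mathbb E_{\mathbb P}[Z^x]-\lambda\mathsf D_p^p(\widehat{\mathbb P},\mathbb P)\big\}.\tag{P-soft}$$
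In either problem, $\mathcal Q(x_1)$ denotes the optimal value over policies that start with $x_1\in\mathcal X_1$. Let $\operatorname{val}(\mathbb P,x_1)$ be the infimum of $\mathbb E_{\mathbb P}[Z^x]$ over the same policies.

The next lemma lets us use causal plans to bound $\mathcal Q$ from below. It needs no continuity of the policy and is proved in Appendix EC.1.

**Lemma 1.** *Let $p\in[1,\infty]$, and let $\gamma$ be a finitely supported causal plan from $\widehat{\mathbb P}$ to $\mathbb P$. For every policy $x$ and every $\varepsilon>0$, there is $\mathbb P'$ with*
$$\mathsf D_p(\widehat{\mathbb P},\mathbb P')\le|\gamma|_p+\varepsilon,\qquad \mathbb E_{\mathbb P'}[Z^x]\ge\operatorname{val}(\mathbb P,x_1)-\varepsilon.$$

### 2.3. Three Notions of Tractability

*Regularization.* Let $p<\infty$. A *tree policy* $\widehat x$ assigns a feasible decision to each node. With $p'=p/(p-1)$, put
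$$N(\widehat x)=\Big(\mathbb E_{\widehat{\mathbb P}}\sum_{t=2}^T\|C_t\widehat x_t\|_*^{p'}\Big)^{1/p'}.$$
For $p=1$ this means the maximum of $\|C_t\widehat x_t\|_*$ over nodes. Set $R(\widehat x)=\vartheta N(\widehat x)$ for (P), and $R(\widehat x)=\sup_{a\ge0}\{aN(\widehat x)-\lambda a^p\}$ for (P-soft). The *regularized SAA* has value function
$$\widehat{\mathcal Q}(x_1)=\min_{\widehat x:\ \widehat x_1=x_1}\big\{\mathbb E_{\widehat{\mathbb P}}[Z^{\widehat x}]+R(\widehat x)\big\}.\tag{1}$$
For (P-soft), $R$ is the regularizer in Corollary 1 of Gao et al. (2024).

*Compact representation.* A *semidefinite representation of size $k$* of $\mathcal Q$ expresses its epigraph as a linear image of an affine section of the cone of $k\times k$ positive semidefinite matrices. This includes linear and second-order cone reformulations. Real coefficients are allowed, and size is compared with the number of variables and constraints of the instance.

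*Polynomial time.* An algorithm *solves* the problem if, given an instance and a rational $\varepsilon>0$, it returns the optimal value to within $\varepsilon$ or reports that it is infinite. All inputs are written in binary.

## 3. The Dichotomy for Finite $p$

### 3.1. Main Result

**Theorem 1.** *Fix $p<\infty$, $q$ and a scenario tree $\widehat{\mathbb P}$. Consider either (P), with the radius as part of the instance, or (P-soft) with any fixed $\lambda$. For (P-soft) with $p=1$, assume $q\in\{1,\infty\}$. The following are equivalent.*

(I) *$\widehat{\mathbb P}$ is stagewise independent.*

(II) *$\mathcal Q=\widehat{\mathcal Q}$ for every instance.*

(III) *For every instance, $\mathcal Q$ has a semidefinite representation whose size is bounded by a fixed polynomial in the number of variables and constraints.*

*If these conditions hold, the problem is solvable in polynomial time. Otherwise it is NP-hard.*

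The restriction on $q$ is used only for the algorithm, where it makes the constraint $N(\widehat x)\le\lambda$ polyhedral. The positive half of the theorem is the following version of the results of Gao et al. (2024). Appendix EC.2 gives a short proof in our setting.

**Proposition 1.** *In the setting of Theorem 1, (I) implies (II). Moreover, (II) implies (III) and polynomial-time solvability.*

The smallest dependent tree already shows the mechanism behind the converse.

**Example 1 (Two scenarios and a concave square).** Let $T=3$ and $p=\lambda=1$. Let $\widehat\xi_2=\widehat\xi_3=\theta$, where $\theta=\pm1$ with equal probability. Let $\phi$ be even, convex, piecewise linear and $L$-Lipschitz on $[-1,1]$, and let $0<\epsilon\le1/\max(1,L)$. At stage 2, the decision maker chooses $y\in[-1,1]$ and pays $-y\xi_2+\epsilon\phi(y)$. At stage 3, she pays $-\epsilon y\xi_3$. We claim that (P-soft) has value
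$$-1+\epsilon\max_{|y|\le1}\{\phi(y)-y^2\}.\tag{2}$$

For the upper bound, let $y$ be the projection of $\xi_2/\epsilon$ onto $[-1,1]$, and add the inequalities
$$-y\xi_2-|\xi_2-\theta|\le-1+(\theta-y)\xi_2\le-1+\epsilon(\theta-y)y,\qquad -\epsilon y\xi_3-|\xi_3-\theta|\le-\epsilon y\theta.$$

For the lower bound, let $\sigma\ge0$ be a maximizer in (2). If $\sigma=1$, the nominal distribution gives (2). Otherwise $\phi'(\sigma)=2\sigma$. Draw a sign $\iota$ that, given $\theta$, equals $\theta$ with probability $(1+\sigma)/2$. Put $\xi_2=\epsilon\sigma\iota$ and $\xi_3=\theta$. The transport cost is $1-\epsilon\sigma^2$, and every policy costs at least $\epsilon(\phi(\sigma)-2\sigma^2)$. Lemma 1 gives (2).

The regularized SAA has value $-1+\epsilon(\phi(1)-1)$, so it sees only the endpoints. The robust problem performs a global maximization of $\phi(y)-y^2$. ♣

### 3.2. Lower Bounds on Every Dependent Tree

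Call stage $t$ *informative* if, for some $s>t$, two siblings at stage $t$ give different conditional distributions to $\widehat\xi_s$. If no stage is informative, the conditional distribution of $\widehat\xi_s$ at any earlier node equals that at its parent, so the tree is stagewise independent. For every other tree, define
$$\vartheta_0=\max_{t\text{ informative}}\ \min_z\ \mathbb E\|\widehat\xi_t-z\|>0.$$

We prove the lower bounds in each of three settings:

(a) problem (P-soft), with any $p<\infty$ and any fixed $\lambda$;

(b) problem (P), with any $p<\infty$ and the radius part of the instance;

(c) problem (P), with $p=1$ and any fixed $\vartheta\in(0,\vartheta_0)$.

Let $\mathcal F_n$ be the box of coefficient vectors of polynomials
$$F(v)=F_0+\sum_kF_kv_k+\sum_{k<l}F_{kl}v_kv_l$$
in $n$ variables with all coefficients in $[-1,1]$. Put $M(F)=\max\{0,\max_{v\in\{0,1\}^n}F(v)\}$.

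**Theorem 2.** *Fix $p<\infty$, $q$, a tree that is not stagewise independent, and one of the settings (a)–(c). There is a rational constant $\underline\rho>0$ with the following property. Given $n\ge2$ and a rational $\delta\in(0,1)$, one can compute a rational $\kappa>0$ and an instance with $O(n^2)$ variables and constraints such that $\mathcal X_1=\mathcal F_n$ and*
$$\underline\rho\,M(F)-\delta\ \le\ \mathcal Q(F)/\kappa\ \le\ M(F)+\delta\qquad\text{for all }F\in\mathcal F_n.\tag{3}$$
*The computation takes time polynomial in $n$ and the length of $\delta$.*

The proof, in Appendix EC.3, reproduces Example 1 inside an arbitrary tree. The cost at an informative stage attracts all nodes to one point $z$. Near $z$, node $i$ is described by two numbers: a marginal transport saving $\alpha_i$, and the conditional probability $\beta_i$ of a later event. Let $r$ be the largest slope between the points $(\alpha_i,\beta_i)$ of two siblings.

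We let the decision maker take a position $y$ on the later event at a convex cost. When this cost is $ry^2$, hiding information never helps the adversary, and mixing the two extremal siblings breaks even in every proportion. We replace $ry^2$ by the value of a linear program that rises above this parabola exactly when $M(F)>0$.

Appendix EC.4 derives the following consequences. With Proposition 1, they prove Theorem 1.

**Corollary 1.** *Under the hypotheses of Theorem 2, solving the problem is NP-hard. So is finding $x_1$ with $\mathcal Q(x_1)\le\inf\mathcal Q+\varepsilon$ for a given $\varepsilon$.*

**Corollary 2.** *Under the hypotheses of Theorem 2, for every $n\ge2$ there is an instance with $O(n^2)$ variables and constraints for which every semidefinite representation of $\mathcal Q$ has size $2^{\Omega(n^{2/13})}$.*

**Remark 1 (Causal and Wasserstein balls).** Our upper bounds on $\mathcal Q$ use only causality. Hence all the results remain true when $\mathsf D_p$ is replaced by the causal transport distance. If the tree branches only at stage 2, every coupling is causal. The corollaries therefore also hold for ordinary Wasserstein balls around the two scenarios of Example 1. ♣

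## 4. Tractability of Fixed Trees for $p=\infty$

For finite $p$, the adversary pays a price that varies continuously with the proportions in which it mixes nodes. For $p=\infty$, it matters only which nodes can be mixed. This leads to a finite reformulation.

For a non-empty $S\subseteq\widehat\Xi_t$, let
$$D_t(S)=\{\xi_t:\|\xi_t-o\|\le\vartheta\text{ for all }o\in S\}.$$
Let $\mathcal S_t$ be the family of those $S$ with $D_t(S)\neq\emptyset$. Call $\vartheta$ *critical* if it equals $\min_{\xi_t}\max_{o\in S}\|\xi_t-o\|$ for some $t$ and $S$. There are finitely many critical radii.

Let $\widetilde{\mathcal X}$ be the polytope of feasible decisions $\widetilde x_t(S_{[t]})$ indexed by sequences $S_{[t]}\in\mathcal S_2\times\dots\times\mathcal S_t$. For $\widetilde x\in\widetilde{\mathcal X}$, set $V_T=0$ and
$$V_{t-1}(\widehat\xi_{[t-1]},S_{[t-1]})=\mathbb E\Big[\max_{\substack{S_t\in\mathcal S_t:\ \widehat\xi_t\in S_t\\ \xi_t\in D_t(S_t)}}\big\{(c_t+C_t^\top\xi_t)^\top\widetilde x_t(S_{[t]})+V_t(\widehat\xi_{[t]},S_{[t]})\big\}\ \Big|\ \widehat\xi_{[t-1]}\Big].\tag{4}$$

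**Theorem 3.** *Let $p=\infty$. For every tree and every non-critical radius, the optimal value of (P) equals that of the convex program*
$$\min_{\widetilde x\in\widetilde{\mathcal X}}\ \{c_1^\top\widetilde x_1+V_1\}.\tag{5}$$
*For every fixed tree and $q$, problem (P) with a non-critical radius as part of the input is solvable in polynomial time.*

The proof is in Appendix EC.5. The size of (5) can be exponential in the size of the tree.

## 5. Concluding Remarks

For uncertain costs and finite $p$, stagewise independence cannot be replaced by any weaker condition on the tree alone. This holds for the regularized reformulation, for compact semidefinite reformulations and, unless $\mathrm P=\mathrm{NP}$, for polynomial-time algorithms.

Two questions are not settled here. Our reduction uses exponentially small gaps, so it does not exclude algorithms that are polynomial in $1/\varepsilon$ and the magnitude of the data. Also, for (P) with $1<p<\infty$, our radius is at least of the order of the spread of the data at an informative stage, and we make no claim about smaller radii.

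# Supplementary Material

## EC.1. Proof of Lemma 1

Choose an integer $L$ and injections $\ell_t:\widehat\Xi_t\to\{0,\dots,L-1\}$. For a key $k=(k_2,\dots,k_T)\in\{0,\dots,L-1\}^{T-1}$ and $\eta>0$, put
$$\xi_t^k=\xi_t+\eta\,\big[(\ell_t(\widehat\xi_t)+k_t)\bmod L\big]\,e_1,$$
where $e_1$ is the first unit vector.

Since $\gamma$ has finite support, for small $\eta$ the value $\xi_t^k$ determines both $\xi_t$ and $\widehat\xi_t$. Thus $\xi^k_{[t]}$ generates the same $\sigma$-algebra as $(\widehat\xi_{[t]},\xi_{[t]})$. The coupling of $\widehat\xi$ and $\xi^k$ is causal because $\gamma$ is. It is causal in the other direction because $\xi^k_{[t]}$ determines $\widehat\xi_{[t]}$. Hence, for each key, the law of $\xi^k$ is within nested distance $|\gamma|_p+O(\eta)$ of $\widehat{\mathbb P}$.

Now draw the key uniformly and independently. The offset $\xi^k-\xi$ is then independent of $(\widehat\xi,\xi)$. For each value $o$ of the offset, $\xi\mapsto x(\xi+o)$ is a feasible policy starting with $x_1$, because the constraints are deterministic. Its expected cost under $\mathbb P$ is at least $\operatorname{val}(\mathbb P,x_1)$.

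Decisions are bounded, so replacing $\xi$ by $\xi+o$ in the cost coefficients changes this cost by $O(\eta)$. The average of $\mathbb E[Z^x(\xi^k)]$ over keys is therefore at least $\operatorname{val}(\mathbb P,x_1)-O(\eta)$. Take $\eta$ small and a key that does at least as well as the average. □

## EC.2. Proof of Proposition 1

*The inequality $\mathcal Q\ge\widehat{\mathcal Q}$.* Let $\zeta$ assign a vector $\zeta_t\in\mathbb R^{d_t}$ to each node at each stage $t\ge2$. By Hölder duality, for (P),
$$R(\widehat x)=\sup\Big\{\mathbb E\sum_t\zeta_t^\top C_t\widehat x_t:\ \mathbb E\sum_t\|\zeta_t\|^p<\vartheta^p\Big\}.$$
For (P-soft), $R(\widehat x)=\sup_\zeta\mathbb E\sum_t(\zeta_t^\top C_t\widehat x_t-\lambda\|\zeta_t\|^p)$.

Tree policies starting with $x_1$ form a polytope, so Sion's minimax theorem exchanges the minimum in (1) with the supremum over $\zeta$. For each $\zeta$, the plan $\xi=\widehat\xi+\zeta$ is causal, and any policy evaluated along it is a tree policy. Lemma 1 gives the inequality.

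*The inequality $\mathcal Q\le\widehat{\mathcal Q}$ under (I).* We use a best in-sample path, as in Proposition 3 of Gao et al. (2024). Put $\varrho_\lambda(y)=\sup_\zeta\{\zeta^\top y-\lambda\|\zeta\|^p\}$. Fix $\lambda>0$ and a tree policy $\widehat x$ starting with $x_1$ for which
$$R_\lambda(\widehat x):=\mathbb E\sum_t\varrho_\lambda(C_t\widehat x_t)=\sup_{a\ge0}\{aN(\widehat x)-\lambda a^p\}$$
is finite. Define $U_T=0$ and
$$U_{t-1}(o_{[t-1]})=\mathbb E\big[(c_t+C_t^\top\widehat\xi_t)^\top\widehat x_t+\varrho_\lambda(C_t\widehat x_t)+U_t\big],$$
where $\widehat x_t$ and $U_t$ are evaluated at the node $(o_{[t-1]},\widehat\xi_t)$.

Define a policy $x$ as follows. Having selected a node $o_{[t-1]}$ and observed $\xi_t$, select $o_t\in\widehat\Xi_t$ minimizing $(c_t+C_t^\top\xi_t)^\top\widehat x_t(o_{[t]})+U_t(o_{[t]})$, and play $\widehat x_t(o_{[t]})$.

Under a causal plan with finite cost, (I) makes $\widehat\xi_t$ independent of $o_{[t-1]}$. Comparing the selection with $o_t=\widehat\xi_t$ gives
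$$\mathbb E\big[(c_t+C_t^\top\xi_t)^\top x_t+U_t(o_{[t]})-\lambda\|\xi_t-\widehat\xi_t\|^p\big]\le\mathbb E\,U_{t-1}(o_{[t-1]}).$$
Summing over $t$ yields $\mathbb E_\gamma[Z^x]-\lambda|\gamma|_p^p\le\mathbb E[Z^{\widehat x}]+R_\lambda(\widehat x)$. This proves the inequality for (P-soft). For (P), use $\inf_{\lambda>0}\{\lambda\vartheta^p+R_\lambda(\widehat x)\}=\vartheta N(\widehat x)$.

*Consequences of (II).* Since the tree is fixed, $R$ depends on $\widehat x$ through a fixed number of linear forms. For rational exponents, its epigraph in these forms has a conic quadratic representation of fixed size (Ben-Tal and Nemirovski 2001). The rest of (1) is a linear program of linear size. This proves (III).

For (P-soft) with $p=1$ and $q\in\{1,\infty\}$, problem (1) is a linear program. In the other cases it minimizes a finite convex function over a rational polytope, and the function can be evaluated to any accuracy in polynomial time. The ellipsoid method, run in the affine hull of the polytope, solves such problems in polynomial time (Grötschel et al. 1993, Theorem 4.3.13). □

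## EC.3. Proof of Theorem 2

In setting (a) we may assume $\lambda=1$, and multiply all costs and $\kappa$ by $\lambda$ at the end. The construction uses a small rational $\epsilon>0$, chosen last. Constants, including those in $O(\cdot)$, depend only on the tree, $p$, $q$ and, in setting (c), $\vartheta$. They do not depend on $n$, $F$ or $\epsilon$.

### EC.3.1. Constants Attached to the Tree

Let $t$ be an informative stage attaining $\vartheta_0$, and let $s>t$ be a corresponding later stage. For each node $i$ at stage $t$, let $\pi_i$ be its probability and $\widehat\xi^{\,i}$ its stage-$t$ value. Inside expectations, $i$ denotes the random node $\widehat\xi_{[t]}$.

Enumerate $\widehat\Xi_s=\{o_1,\dots,o_L\}$ so that
$$\beta_i:=\widehat{\mathbb P}(\widehat\xi_s=o_1\mid\widehat\xi_{[t]}=i)$$
differs for two siblings $j,j'$. Put $h_i(z)=\|z-\widehat\xi^{\,i}\|^p$. All the $h_i$ are smooth outside a finite union of hyperplanes.

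The locally Lipschitz function $h_j-h_{j'}$ is not constant, since it has opposite signs at $\widehat\xi^{\,j}$ and $\widehat\xi^{\,j'}$. Hence there is a rational point $z$ outside these hyperplanes with $\nabla h_j(z)\ne\nabla h_{j'}(z)$. Put
$$a_i=-\nabla h_i(z),\qquad\alpha_i=u^\top a_i,$$
where $u$ is a signed coordinate vector chosen so that $(\alpha_j-\alpha_{j'})(\beta_j-\beta_{j'})>0$. Define
$$r=\max\Big\{\frac{\beta_i-\beta_{i'}}{\alpha_i-\alpha_{i'}}:\ i,i'\text{ siblings},\ \alpha_i\ne\alpha_{i'}\Big\}>0,\qquad\theta_i=r\alpha_i-\beta_i.$$
Label a maximizing pair $0,1$, with $\alpha_0<\alpha_1$. Then
$$\theta_0=\theta_1,\qquad\text{and}\qquad\alpha_i<\alpha_{i'}\ \Rightarrow\ \theta_i\le\theta_{i'}\quad\text{for siblings }i,i'.\tag{EC.1}$$
Finally, put
$$H=\mathbb E[h_i(z)],\qquad H_1=\mathbb E[\alpha_i\theta_i],$$
and fix a rational interval $J=[\sigma_0,\sigma_0+\Delta]\subset(\alpha_0,\alpha_1)$ with $0<\Delta\le1$.

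These constants are algebraic numbers, so they can be approximated to any accuracy in polynomial time. Choose rationals $\widetilde r>0$ and $\widetilde a_i$ with $|\widetilde r-r|\le\epsilon$ and $\|\widetilde a_i-a_i\|_\infty\le\epsilon^2$. The rational polytope
$$K=\operatorname{conv}\{\widetilde a_i\}+[-\epsilon^2,\epsilon^2]^{d_t}$$
contains every $a_i$. Fix an integer $Y\ge1$ with $|u^\top m|\le Y$ for all $m\in K$ and all $\epsilon\le1$.

### EC.3.2. The Instance

Put $w_k=\Delta4^{-k}$ for $k=1,\dots,n$, and $\nu=w_n^2/(3n)$.

**Lemma EC.1.** *One can construct in polynomial time a linear minimization problem with $O(n^2)$ bounded variables and constraints, whose right-hand side is affine in $(F,y)$. It is feasible on $\mathcal F_n\times[-Y,Y]$, and its value $\phi_F(y)$ satisfies:*

(I) *$\phi_F(y)\le y^2+\nu M(F)$;*

(II) *$\phi_F(y)\ge2\alpha_iy-\alpha_i^2-O(\epsilon)$ for every node $i$;*

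(III) *for each $F$ there is $\sigma\in J$ such that $\phi_F(y)\ge2\sigma y-\sigma^2+\nu M(F)$ for all $y$.*

*Proof.* Let $\mathcal M$ be the McCormick polytope, consisting of all $(v,W)$ with $v\in[0,1]^n$ and
$$\max(0,v_k+v_l-1)\le W_{kl}\le\min(v_k,v_l),\qquad k<l.$$
On $\mathcal M$,
$$W_{kl}-v_kv_l\le\min\{v_k(1-v_l),(1-v_k)v_l\},\qquad v_kv_l-W_{kl}\le\min\{v_kv_l,(1-v_k)(1-v_l)\}.$$
Bounding each minimum by the average with weights $1-v_k$ and $v_k$ gives $|W_{kl}-v_kv_l|\le g_k$, where $g_k=v_k(1-v_k)$.

Define the affine functions
$$\sigma(v)=\sigma_0+\sum_kw_kv_k,\qquad\chi(v,W)=\sigma_0^2+\sum_k(2\sigma_0w_k+w_k^2)v_k+2\sum_{k<l}w_kw_lW_{kl}.$$
Let $F(v,W)$ be $F(v)$ with each $v_kv_l$ replaced by $W_{kl}$. Since $\sum_{l>k}w_l\le w_k/3$,
$$\begin{aligned}\chi(v,W)-\sigma(v)^2&=\sum_kw_k^2g_k+2\sum_{k<l}w_kw_l(W_{kl}-v_kv_l)\\&\ge\frac13\sum_kw_k^2g_k\ \ge\ \nu n\sum_kg_k\ \ge\ \nu\big(F(v,W)-F(v)\big).\end{aligned}\tag{EC.2}$$
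Put
$$\psi_F(y)=\max_{(v,W)\in\mathcal M}\{2y\sigma(v)-\chi(v,W)+\nu F(v,W)\}.$$
A multilinear polynomial attains its maximum over the cube at a vertex. Thus (EC.2) and $2y\sigma-\sigma^2\le y^2$ give $\psi_F(y)\le y^2+\nu M(F)$. For binary $v$, taking $W_{kl}=v_kv_l$ gives $\psi_F(y)\ge2y\sigma(v)-\sigma(v)^2+\nu F(v)$.

Let $\phi_F$ be the maximum of $\psi_F$ and the tangents $2ay-a^2$ for $a=\sigma_0$ and for each $a=u^\top\widetilde a_i$. Then (I) and (II) hold. For (III), take $\sigma=\sigma_0$ if $M(F)=0$. Otherwise take $\sigma=\sigma(v)$ for a binary maximizer $v$ of $F$.

The objective defining $\psi_F$ has coefficients affine in $(F,y)$. Linear programming duality and one epigraph variable therefore express $\phi_F(y)$ as a minimum of the required form. Cramer's rule bounds the basic dual solutions, uniformly in $(F,y)$, by a number of polynomial length. We may thus impose explicit bounds on all variables without changing the value. □

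**Lemma EC.2.** *There is a fixed linear minimization problem with bounded variables, right-hand side affine in $y$, and costs affine in $\xi_s$. It is feasible for $|y|\le Y$, and its value $G(y,\xi_s)$ is Lipschitz in $\xi_s$ uniformly in $y$. Moreover,*
$$G(y,\widehat\xi_s)=G(0,\widehat\xi_s)-y\mathbf 1\{\widehat\xi_s=o_1\},\qquad\mathbb E\,G(0,\widehat\xi_s)=0.$$

*Proof.* Let $\ell_k(\xi)=\Lambda(\|o_k\|_2^2-2o_k^\top\xi)+\Lambda'$. Choose a rational $\Lambda$ such that
$$\ell_k(o_l)-\ell_l(o_l)=\Lambda\|o_k-o_l\|_2^2\ge Y\qquad(k\ne l).$$
Minimize
$$\sum_k\mu_k^+\big(\ell_k(\xi_s)-Y\mathbf 1\{k=1\}\big)+\sum_k\mu_k^-\big(\ell_k(\xi_s)+Y\mathbf 1\{k=1\}\big)$$
over $\mu^\pm\ge0$ with $\sum_k\mu_k^\pm=(Y\pm y)/(2Y)$. At $\xi_s=o_l$ it is optimal to put all weight on $k=l$, so $G(y,o_l)=\ell_l(o_l)-y\mathbf 1\{l=1\}$. Choose $\Lambda'$ to make the mean at $y=0$ vanish. The weights sum to one, which gives the Lipschitz bound. □

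The instance is as follows.

- At stage 1, choose $F\in\mathcal F_n$. Equality constraints carry $F$ to stage $t$.
- At stage $t$, choose $m\in K$, set $y=u^\top m$, and choose the variables of Lemma EC.1. The cost is $-m^\top(\xi_t-z)$ plus $\epsilon\widetilde r$ times the objective of that lemma. Equality constraints carry $y$ to stage $s$.
- At stage $s$, choose the variables of Lemma EC.2 and pay $\epsilon$ times its objective.

All other costs are zero. Assumption 1 holds, and there are $O(n^2)$ variables and constraints. Every policy satisfies
$$Z^x\ge-m^\top(\xi_t-z)+\epsilon\widetilde r\,\phi_F(y)+\epsilon G(y,\xi_s),\tag{EC.3}$$
with equality when the auxiliary variables are chosen optimally. Put $\kappa=\epsilon\widetilde r\nu$.

### EC.3.3. A Policy

**Proposition EC.1.** *For all sufficiently small $\epsilon$ and every $F$, there is a policy $x$ starting with $F$ such that every causal plan with finite cost satisfies*
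$$\mathbb E_\gamma[Z^x]-|\gamma|_p^p\le-H+\epsilon H_1+\kappa M(F)+O(\epsilon^{1+1/p}).$$

*Proof.* For each node $\eta$ at stage $t-1$, there is a convex piecewise linear function $\Psi_\eta$ with $\theta_i\in\partial\Psi_\eta(\alpha_i)$ for all children $i$ of $\eta$. Indeed, by (EC.1) one may integrate the step function $y\mapsto\max\{\theta_i:\alpha_i\le y\}$. Here $i$ ranges over the children, and an empty maximum is read as their smallest $\theta_i$.

At stage $t$, let $\eta$ be a node at stage $t-1$ nearest to the observed history $\xi_{[t-1]}$. Choose $m\in K$ to minimize
$$-m^\top(\xi_t-z)+\epsilon\Big(\frac r2y^2+\Psi_\eta(y)\Big),\qquad y=u^\top m.$$
Choose all auxiliary variables optimally. Breaking ties lexicographically makes the policy Borel.

Since $a_i\in K$, the directional derivative of this objective at $m$ towards $a_i$ is non-negative. By convexity of $\Psi_\eta$, every node $i$ therefore satisfies
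$$(a_i-m)^\top(\xi_t-z)\le\epsilon\big[ry(\alpha_i-y)+\Psi_\eta(\alpha_i)-\Psi_\eta(y)\big].\tag{EC.4}$$
The bracket is $O(1)$. If $i$ is a child of $\eta$, then $\Psi_\eta(\alpha_i)-\Psi_\eta(y)\le\theta_i(\alpha_i-y)$, so the bracket is at most
$$(ry+\theta_i)(\alpha_i-y)=\alpha_i\theta_i-ry^2+\beta_iy.$$

Now let $i=\widehat\xi_{[t]}$. Convexity gives $h_i(\xi_t)\ge h_i(z)-a_i^\top(\xi_t-z)$. We claim that
$$-m^\top(\xi_t-z)-\sum_{k=2}^t\|\xi_k-\widehat\xi_k\|^p\le-h_i(z)+\epsilon(\alpha_i\theta_i-ry^2+\beta_iy).\tag{EC.5}$$
If $\eta$ is the parent of $i$, this follows from the preceding bounds. Otherwise $\xi_{[t-1]}$ is at least as close to another node as it is to $\widehat\xi_{[t-1]}$. Then $\sum_{k<t}\|\xi_k-\widehat\xi_k\|^p$ is at least a positive constant. For small $\epsilon$, this constant dominates the $O(\epsilon)$ terms in (EC.4) and (EC.5), so the claim holds again.

By Lemma EC.1(I),
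$$\epsilon\widetilde r\,\phi_F(y)\le\epsilon ry^2+\kappa M(F)+O(\epsilon^2).\tag{EC.6}$$
Let $L_G$ be the Lipschitz constant of $G$. The quantity $\sup_{a\ge0}(\epsilon L_Ga-a^p)$ is zero for $p=1$ and small $\epsilon$, and is $O(\epsilon^{p/(p-1)})$ for $p>1$. Hence
$$\epsilon G(y,\xi_s)-\|\xi_s-\widehat\xi_s\|^p\le\epsilon G(y,\widehat\xi_s)+O(\epsilon^{1+1/p}).\tag{EC.7}$$
As $y$ is a function of $\xi_{[t]}$, causality and Lemma EC.2 give $\mathbb E\,G(y,\widehat\xi_s)=-\mathbb E[\beta_iy]$. Add (EC.5)–(EC.7), take expectations, and drop the remaining transport costs. □

### EC.3.4. An Adversary

For $\sigma\in J$, put
$$\rho(\sigma)=\frac{\rho_0}{(\sigma-\alpha_0)(\alpha_1-\sigma)}.$$
Choose the rational constant $\rho_0>0$ so that $\rho(\sigma)\le\min(\pi_0,\pi_1)$ on $J$. In setting (c), require also $\rho(\sigma)\max_ih_i(z)\le\vartheta/3$. Let $\underline\rho>0$ be a rational lower bound for $\rho$ on $J$, and put $H_2=r(\mathbb E[\alpha_i^2]-\rho_0)$.

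**Proposition EC.2.** *For all sufficiently small $\epsilon$ and every $F$, there is a finitely supported causal plan $\gamma$ from $\widehat{\mathbb P}$ to some $\mathbb P$ with*
$$\operatorname{val}(\mathbb P,F)-|\gamma|_p^p\ge-H+\epsilon H_1+\kappa\underline\rho M(F)-O(\epsilon^2).$$
*In settings (a) and (b), $|\gamma|_p^p=H-\epsilon(H_1+H_2)+O(\epsilon^2)$. In setting (c), $|\gamma|_1=\vartheta-\epsilon^2$.*

*Proof.* Take $\sigma$ from Lemma EC.1(III). Write $\sigma=(1-\mu)\alpha_0+\mu\alpha_1$ and $\rho=\rho(\sigma)$. Using independent randomization, assign mass $\rho(1-\mu)$ of node $0$ and mass $\rho\mu$ of node $1$ to a *pool*. Give an outcome the label $*$ if it is pooled, and the label $i$ otherwise.

Let $\bar\alpha,\bar\beta$ be the conditional means of $\alpha_i,\beta_i$ given the label. On the pool, $\bar\alpha=\sigma$, and the conditional variance of $\alpha_i$ is $(\sigma-\alpha_0)(\alpha_1-\sigma)$. Since $\theta_0=\theta_1$, we have $r\bar\alpha-\bar\beta=\theta_i$ on every outcome. With $\omega=2r\bar\alpha-\bar\beta=r\bar\alpha+\theta_i$, it follows that
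$$\mathbb E[r\bar\alpha^2]=H_2,\qquad\mathbb E[\omega\alpha_i]=H_1+H_2.\tag{EC.8}$$

In settings (a) and (b), let $\tau=0$. In setting (c), we have $H\ge\vartheta_0>\vartheta$, and we allow any $\tau\in[0,\bar\tau]$, where $\bar\tau=1-\vartheta/(3H)$. Set $\xi_k=\widehat\xi_k$ for $k\ne t$, and
$$\xi_t=\begin{cases}z+\epsilon\omega u&\text{on the pool},\\ z+\tau(\widehat\xi^{\,i}-z)+\epsilon\omega u&\text{otherwise}.\end{cases}$$
This plan is causal and finitely supported. Put $H'=\mathbb E[h_i(z)\mathbf 1\{\text{not pooled}\}]$.

*Transport cost.* Smoothness at $z$ gives $h_i(z+\epsilon\omega u)=h_i(z)-\epsilon\omega\alpha_i+O(\epsilon^2)$. If $\tau>0$, then $p=1$, and off the pool $h_i(\xi_t)=(1-\tau)h_i(z+\epsilon\omega u/(1-\tau))$. By (EC.8), uniformly in $\tau$,
$$|\gamma|_p^p=H-\tau H'-\epsilon(H_1+H_2)+O(\epsilon^2).\tag{EC.9}$$

*Cost of any policy.* Nodes $0$ and $1$ are siblings, so $\xi_{[t]}$ is a function of the label. Hence so are $m$ and $y$, and
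$$\mathbb E\,G(y,\xi_s)=-\mathbb E[\bar\beta y].$$
Lemma EC.1(II) and (III) give
$$\epsilon\widetilde r\,\phi_F(y)\ge\epsilon r(2\bar\alpha y-\bar\alpha^2)+\kappa M(F)\mathbf 1\{\text{pooled}\}-O(\epsilon^2).$$
When $p=1$, each $a_i$ has dual norm one, so $\|m\|_*\le1+O(\epsilon^2)$ on $K$. Since $\tau=0$ when $p>1$, in all settings
$$\mathbb E[-m^\top(\xi_t-z)]\ge-\tau H'-\epsilon\mathbb E[\omega y]-O(\epsilon^2).$$
Substitute these three relations into (EC.3). The terms in $y$ cancel by the definition of $\omega$, which leaves
$$\operatorname{val}(\mathbb P,F)\ge-\tau H'-\epsilon H_2+\kappa\rho M(F)-O(\epsilon^2).$$
Subtracting (EC.9) proves the inequality in the proposition.

It remains to choose $\tau$ in setting (c). The transport cost is continuous in $\tau$. At $\tau=0$ it is $H+O(\epsilon)>\vartheta$. At $\tau=\bar\tau$ it is
$$(H-H')+(1-\bar\tau)H'+O(\epsilon)\le2\vartheta/3+O(\epsilon).$$
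Some $\tau$ therefore gives transport cost $\vartheta-\epsilon^2$. □

### EC.3.5. Completion of the Proof

In setting (b), compute a rational radius with
$$C\epsilon^2\le\vartheta^p-\big(H-\epsilon(H_1+H_2)\big)\le2C\epsilon^2,$$
where $C$ exceeds the constant in (EC.9). This radius does not depend on $F$. In both (b) and (c), the plan of Proposition EC.2 now satisfies $\vartheta^p-O(\epsilon^2)\le|\gamma|_p^p<\vartheta^p$.

Put $Q_0=-H+\epsilon H_1$ in setting (a), and $Q_0=\vartheta^p-H+\epsilon H_1$ in settings (b) and (c). Propositions EC.1 and EC.2 and Lemma 1 give
$$\kappa\underline\rho M(F)-O(\epsilon^2)\le\mathcal Q(F)-Q_0\le\kappa M(F)+O(\epsilon^{1+1/p}).$$
Subtract from the cost a rational number within $\epsilon^2$ of $Q_0$, using a stage-$t$ variable fixed at one. After division by $\kappa=\epsilon\widetilde r\nu$, all errors are $O(\epsilon^{1/p}/\nu)$.

Take $\epsilon=(\nu\delta/C')^{\lceil p\rceil}$ for a sufficiently large integer constant $C'$. This proves (3). The length of $\epsilon$, and hence of the instance, is polynomial in $n$ and the length of $\delta$. □

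## EC.4. Proofs of the Corollaries and Theorem 1

*Proof of Corollary 1.* We reduce from MAX CUT. Given a simple graph with $n\ge2$ vertices and edge set $E$, and an integer $1\le k\le n^2$, put
$$F^0(v)=n^{-2}\Big(1-k+\sum_{\{j,l\}\in E}(v_j+v_l-2v_jv_l)\Big).$$
Then $F^0\in\mathcal F_n$. If some cut has at least $k$ edges, then $M(F^0)\ge n^{-2}$. Otherwise $M(F^0)=0$.

Apply Theorem 2 with $\delta=\underline\rho/(16n^2)$. Restrict the first stage to $F=aF^0$ with $a\in[0,1]$, and add the cost $-8\kappa\delta a$. Let $\kappa f(a)$ be the resulting first-stage value function. Note that $M(aF^0)=aM(F^0)$.

If there is no such cut, (3) gives $|f(a)+8\delta a|\le\delta$. Hence $\inf f\le-7\delta$, and every $\delta$-optimal $a$ is at least $5/8$.

If there is one, (3) gives $f(a)\ge8\delta a-\delta$ and $f(0)\le\delta$. Hence $\inf f\ge-\delta$, and every $\delta$-optimal $a$ is at most $3/8$.

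With $\varepsilon=\kappa\delta$, either an approximate value or an approximately optimal first-stage decision distinguishes the two cases. □

*Proof of Corollary 2.* The *psd rank* of a non-negative matrix is the least $k$ such that its entries can be written as $\langle X_a,U_b\rangle$ with $k\times k$ positive semidefinite matrices $X_a,U_b$. We use two published facts.

- The facet–vertex slack matrix of the correlation polytope $\operatorname{conv}\{vv^\top:v\in\{0,1\}^n\}$ has psd rank $2^{\Omega(n^{2/13})}$ (Lee et al. 2015).
- For each $k$, the non-negative matrices of given dimensions with psd rank at most $k$ form a closed set (Fawzi et al. 2015).

After scaling, each facet inequality of the correlation polytope reads $F(v)\le0$ for some $F\in\mathcal F_n$. Let $\mathcal G$ be the finite set of these $F$. The slack matrix is $(-F(v))_{F\in\mathcal G,\,v\in\{0,1\}^n}$. By the second fact, for a small enough rational $\delta>0$, the matrix
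$$\Sigma=\big(2\delta/\underline\rho-F(v)\big)_{F,v}$$
has psd rank at least that of the slack matrix. Apply Theorem 2 with this $\delta$.

Suppose $\mathcal Q$ has a representation of size $k$. Then $\mathcal L=\{F:\mathcal Q(F)\le\kappa\delta\}$ is a linear image of an affine section of the $k\times k$ semidefinite cone. By (3), $\mathcal L$ contains $\mathcal G$, and each affine function $F\mapsto2\delta/\underline\rho-F(v)$ is non-negative on $\mathcal L$.

We now use the factorization argument of Gouveia et al. (2013). Restrict the cone to its smallest face containing the section, so that Slater's condition holds. Conic duality expresses each of these affine functions on the section as $\langle X,U_v\rangle+u_v$, with $U_v\succeq0$ and $u_v\ge0$. Evaluating at a preimage $X_F$ of each $F\in\mathcal G$ shows that $\Sigma$ has psd rank at most $k+1$. The first fact completes the proof. □

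*Proof of Theorem 1.* Proposition 1 gives (I) ⇒ (II) ⇒ (III) and the algorithm. If (I) fails, Corollary 2 in setting (a) or (b) shows that (III) fails, and Corollary 1 gives NP-hardness. □

## EC.5. Proof of Theorem 3

*Upper bound.* Fix $\widetilde x\in\widetilde{\mathcal X}$. Take $\vartheta'>\vartheta$ close enough to $\vartheta$ that the families $\mathcal S_t$ are unchanged. On observing $\xi_t$, form
$$S_t=\{o\in\widehat\Xi_t:\|\xi_t-o\|\le\vartheta'\},$$
replace it by a fixed singleton if it is empty, and play $\widetilde x_t(S_{[t]})$. This is a feasible policy.

Every distribution in the ball has a causal plan with $|\gamma|_\infty\le\vartheta'$. Under this plan, $\widehat\xi_t\in S_t$ almost surely, so $(S_t,\xi_t)$ is feasible for the maximum in (4) with radius $\vartheta'$. By causality, the law of $\widehat\xi_t$ given $(\widehat\xi_{[t-1]},\xi_{[t-1]})$ is the nominal conditional law.

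Backward induction therefore bounds the expected cost by the objective of (5) with radius $\vartheta'$. As $\vartheta'\downarrow\vartheta$, the compact sets in (4) decrease to $D_t(S)$, and the objectives converge. Thus the value of (P) is at most that of (5).

*Lower bound.* For $S\in\mathcal S_t$, let $D_t^\circ(S)$ be the convex set of points at distance less than $\vartheta$ from every $o\in S$. Since $\vartheta$ is not critical, this set is non-empty and dense in $D_t(S)$.

A *response* assigns to each node $\widehat\xi_{[t]}$ a set $S_t\in\mathcal S_t$ containing $\widehat\xi_t$, and a point $\xi_t\in D_t^\circ(S_t)$. Unfolding (4), the objective of (5) is the supremum over responses of
$$c_1^\top\widetilde x_1+\mathbb E\sum_{t=2}^T(c_t+C_t^\top\xi_t)^\top\widetilde x_t(S_{[t]}).\tag{EC.10}$$
This expression is linear in $\widetilde x$, and $\widetilde{\mathcal X}$ is a polytope. Let $\varepsilon>0$. By the minimax theorem, some finite mixture of responses makes (EC.10) at least the value of (5) minus $\varepsilon$, for every $\widetilde x$.

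Draw a response from this mixture independently of $\widehat\xi$, and put $\bar\xi_t=\mathbb E[\xi_t\mid S_{[t]}]\in D_t^\circ(S_t)$. Define $\bar\xi_t$ arbitrarily on sequences $S_{[t]}$ of probability zero. The plan coupling $\widehat\xi$ with $\bar\xi$ is finitely supported and has $|\gamma|_\infty<\vartheta$. It is causal because $S_{[t]}$ depends only on $\widehat\xi_{[t]}$ and the drawn response.

Any policy evaluated along $\bar\xi$ defines an element of $\widetilde{\mathcal X}$. By conditioning on $S_{[t]}$, its expected cost along $\bar\xi$ equals (EC.10) under the mixture. Apply Lemma 1 and let $\varepsilon\downarrow0$.

*Running time.* For a fixed tree, $\widetilde{\mathcal X}$ has a description of linear size. The objective of (5) is a fixed composition of maxima and averages of linear functions and support functions of the sets $D_t(S)$.

Testing whether $D_t(S)$ is empty, or whether a linear function exceeds a threshold on it, is an existential sentence over the reals. It has a fixed number of variables and of polynomials, all of fixed degree. Such sentences are decidable in time polynomial in the length of their coefficients (Renegar 1992). Bisection then evaluates the objective to any accuracy in polynomial time, and the ellipsoid method applies as in Appendix EC.2. □
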